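# How many metric measure spaces share a ρ-spectrum?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we quantify the information lost when a finite metric measure space is replaced by its ρ-spectrum, that is, by the Laplace spectra of its neighbourhood graphs at all scales. For a random space with $K$ points, uniform measure and independent distances, the number of non-isomorphic spaces with the same ρ-spectrum is shown to be $(K!)^{\pi^2/3-2+o(1)}$. No signature computed from the unlabelled graphs, one scale at a time, achieves a smaller exponent. We also locate the ambiguity. The ρ-spectrum determines the endpoints of all distances except the $(1/4+o(1))K\log K$ shortest and as many longest ones, and the constant $1/4$ is sharp. The resolution of the signature in Gromov–Wasserstein distance follows.

## 1. Introduction

Networks, molecules and other complex data are often modelled as metric measure spaces (mm-spaces) and compared in the Gromov–Wasserstein distance [13]. As this distance is hard to compute, one commonly compares signatures of the spaces instead. A statistical procedure based on a signature cannot see the differences between spaces that share it, so one would like to know how large these differences are.

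Building on the ρ-Laplacian of Burago, Ivanov and Kurylev [7], Mordant and Munk [14] proposed as a signature of a finite mm-space $(X,d,\mu)$ the eigenvalues of

$$
L^\rho=\sum_{j<\ell}\mu_j\mu_\ell\,\mathbb 1_{\{d(j,\ell)<\rho\}}(\mathbf e_j-\mathbf e_\ell)(\mathbf e_j-\mathbf e_\ell)^\top ,
$$

viewed as a function of $\rho>0$. We call this function the *ρ-spectrum*. They give necessary conditions for two spaces to be isospectral uniformly in $\rho$. For a uniform measure and distinct distances, they also carry out the first steps of a reconstruction, and note that the number of cases soon becomes unmanageable.

In this paper, we stay in the latter setting and ask how many spaces share the ρ-spectrum of a typical space, and in which distances they can differ. For independent distances, we answer both questions with sharp constants. Exact reconstruction is impossible, but the ambiguity is confined to the two ends of the range of scales.

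For a single graph, Haemers' conjecture asserts that the adjacency spectrum almost always determines the graph. Xiang [19] proved the version in which the spectrum of the complement is also given. Van de Berg and Van Werde [17] showed that the giant component of a random graph of constant mean degree has exponentially many cospectral mates. Our problem involves all densities at once, as well as the way in which the graphs are nested. For metric spaces, Boutin and Kemper [6] reconstruct generic Euclidean configurations from their distribution of distances. O'Hara [16] obtains reconstruction theorems from the spectra of similarity matrices, which combine all scales in one matrix. The fibres of persistent homology are studied in [3]. We know of no earlier asymptotic count of uniformly isospectral spaces.

Section 2 recalls the effect of one edge on the spectrum. The model and the results are presented in Section 3. In Section 4, we show that different edges usually have different effects, and in Section 5 that isospectral spaces can be aligned near the median distance. The main results are proved in Section 6.

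*Notation.* We write $\llbracket K\rrbracket=\{1,\dots,K\}$, $N=\binom K2$, $\mathbf e_j$ for the standard basis vectors and $\mathbf 1$ for their sum. Graphs have vertex set $\llbracket K\rrbracket$. For a pair $e=\{j,\ell\}$ with $j<\ell$, put $b_e=\mathbf e_j-\mathbf e_\ell$. A graph $G$ has adjacency matrix $A$ and Laplacian $L=L_G=\sum_{e\in G}b_eb_e^\top$. We write $G\sim H$ for equality of Laplace spectra and $G\cong H$ for isomorphism. The *core* of a graph is its largest subgraph of minimum degree at least 6. Limits are taken as $K\to\infty$, and w.h.p. means with probability tending to one. A probability is *negligible* if it is $O(K^{-C})$ for every $C$, uniformly in the parameters involved.

## 2. Graph Laplacians and rank-one updates

The *profile* of a pair $e$, which need not be an edge of $G$, is the sequence

$$
s_G(e)=\big(b_e^\top L_G^k\,b_e\big)_{k\ge0}.
$$

We call $G$ *separated* if its $N$ pairs have distinct profiles. The following facts are standard; compare [1, Section 3].

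**Lemma 2.1.** *Let $G\sim H$. Then $s_G(e)=s_H(f)$ if and only if, for every eigenvalue, the projections of $b_e$ and $b_f$ on the respective eigenspaces have equal norms. For two non-edges this is equivalent to $G+e\sim H+f$, and for two edges to $G-e\sim H-f$. Equality of spectra and of profiles is preserved by taking complements.*

*Proof.* The profile is the moment sequence of the spectral measure of $b_e$. The matrix determinant lemma gives, for large $z$,

$$
\det(zI-L\mp b_eb_e^\top)=\det(zI-L)\Big(1\mp\sum_{k\ge0}z^{-k-1}b_e^\top L^kb_e\Big).
$$

Finally, the Laplacian of the complement equals $KI-L$ on $\mathbf 1^\perp$. ∎

## 3. Uniform isospectrality of random mm-spaces

### 3.1. Sampling model and a first example

A *mate* of $X$ is a finite mm-space, with a probability measure of full support, that has the same ρ-spectrum as $X$. Let $M(X)$ be the number of isomorphism classes of mates, including that of $X$.

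Suppose that $X=\llbracket K\rrbracket$ has the uniform measure and distinct distances $\rho_1<\dots<\rho_N$ in $[1,2]$. Let $e_t$ be the pair at distance $\rho_t$. We call $(e_1,\dots,e_N)$ the *ranking* of $X$ and put $G_t=\{e_1,\dots,e_t\}$. For another ranking $(f_1,\dots,f_N)$, we always write $H_t=\{f_1,\dots,f_t\}$.

**Lemma 3.1.** *Up to isomorphism, the mates of $X$ are exactly the spaces with uniform measure obtained by giving length $\rho_t$ to $f_t$, for a ranking such that $H_t\sim G_t$ for all $t$.*

*Proof.* A mate has $K$ points. For large $\rho$, we have $\operatorname{tr}L^\rho=1-\sum_j\mu_j^2$, which equals $1-1/K$ only for the uniform measure. As in [14], the jumps of the trace then give the distances with their multiplicities. Between the $t$-th jump and the next, $L^\rho=K^{-2}L_{H_t}$. Conversely, lengths in $[1,2]$ always satisfy the triangle inequality. ∎

**Example 3.2.** Exchanging $e_1$ and $e_2$ changes only $G_1$, and hence produces a mate. A permutation that moves $k\ge2$ points moves at least

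$$
k(K-k)+\binom k2-\frac k2=\frac{k(K-2)}2\tag{3.1}
$$

pairs, which is more than two if $K\ge5$. Thus no such space with at least five points is determined by its ρ-spectrum.

From now on, $X_K$ is the space with uniform measure whose distances are independent and uniform on $[1,2]$. Its ranking is uniformly distributed, so $(G_t)$ is the Erdős–Rényi process [5]. The reversed ranking has the same law and generates the complements of the $G_t$.

The graph $G_t$ is distributed as the binomial random graph $G(K,t/N)$ conditioned on having $t$ edges, an event of probability at least $1/(N+1)$. Negligible bounds therefore transfer from $G(K,t/N)$ to $G_t$.

### 3.2. Asymptotic results

**Theorem 3.3.** *In probability,*

$$
\frac{\log M(X_K)}{\log K!}\longrightarrow\frac{\pi^2}3-2=1.2898\ldots
$$

**Theorem 3.4.** *Fix $\varepsilon\in(0,1/8)$. W.h.p., every mate of $X_K$ can be labelled so that*

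$$
H_t=G_t\qquad\text{whenever}\quad\min(t,N-t)\ge(\tfrac14+\varepsilon)K\log K .
$$

*If $\frac14+\varepsilon$ is replaced by $\frac14-\varepsilon$, then w.h.p. some mate admits no such labelling.*

Let $GW_\infty(X,Y)$ be the minimum, over couplings of the two measures, of the largest value of $|d_X(x,x')-d_Y(y,y')|$ for $(x,y)$ and $(x',y')$ in the support of the coupling.

**Corollary 3.5.** *In probability,*

$$
\frac K{\log K}\max_{Y\text{ mate of }X_K}GW_\infty(X_K,Y)\longrightarrow\frac12 .
$$

**Remark 3.6 (Optimality of the signature).** The mates constructed for our lower bounds satisfy $H_t\cong G_t$ for all $t$. These bounds therefore hold for any signature that records an isomorphism invariant of the graph at each scale, including the spectrum of the normalised operator of [7]. None of the three constants would improve if one recorded the whole isomorphism class at each scale.

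**Remark 3.7 (Other shape descriptors).** The distribution of distances leaves all $N!/K!$ classes of rankings possible. The local distributions of distances of [13], in contrast, determine $X_K$, since each distance is seen from exactly two points. In this model, the ρ-spectrum lies strictly between the two.

**Remark 3.8 (Scope).** Both theorems depend only on the ranking, so any continuous law on $[1,2]$ may be used. They concern exact eigenvalues. We claim neither stability under noise nor an efficient reconstruction algorithm.

## 4. Separation of pairs

Put $t_0=\lceil K\log K\rceil$ and $t_1=\lceil K\log^{10}K\rceil$.

### 4.1. Sparse graphs

Let $R=\lceil\log^{2/3}K\rceil$ and $a=\exp\sqrt{\log K}$. W.h.p., for all $t\le t_1$,

$$
G_t\text{ has degrees at most }\log^{11}K\text{ and at most one cycle in each ball of radius }4R.\tag{4.1}
$$

It suffices to check this at $t_1$. The degree bound follows from Chernoff's inequality. A ball with two cycles contains a subgraph with $k=O(R)$ vertices and $k+1$ edges, and the expected number of these is $K^{-1+o(1)}$. Under (4.1), balls of radius $O(R)$ have $K^{o(1)}$ vertices.

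For distinct pairs $e,f$ and a vertex $v\in e\triangle f$, let $T_r(e,f,v)$ be the set of vertices at distance $r$ from $e\cup f$ whose shortest path to $e\cup f$ is unique and ends at $v$. We expose the graph layer by layer, in the spirit of Bollobás' work on distance sequences [4].

**Lemma 4.1.** *W.h.p., the following holds in $G_t$ for all $K/2\le t\le t_1$ and all such $e,f,v$. If $|T_r(e,f,v)|\ge a$ for every $R\le r\le2R$, then $e$ and $f$ have different profiles.*

*Proof.* Fix $t,e,f,v$, say with $v\in e$, and work in $G(K,p)$ with $p=t/N\ge1/K$. Let $B_r$ be the set of vertices within distance $r$ of $e\cup f$, and let $\mathcal F_r$ record the states of the pairs meeting $B_{r-1}$. It determines $B_r$, $T_r$ and the vectors $\varphi=L^rb_e$ and $\varphi'=L^rb_f$. These vectors are supported on $B_r$, and on $T_r$ we have $\varphi=\pm1$ and $\varphi'=0$. The variable

$$
D_r=b_e^\top L^{2r+1}b_e-b_f^\top L^{2r+1}b_f=\sum_{x<y}A_{xy}\big[(\varphi_x-\varphi_y)^2-(\varphi'_x-\varphi'_y)^2\big]
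$$

is $\mathcal F_{r+1}$-measurable. Given $\mathcal F_r$, the pairs between $T_r$ and $B_r^c$ are unexposed and have coefficient one. If $|T_r|\ge a$ and $|B_r|\le K/2$, they contribute a binomial variable of variance at least $a/4$, independent of the other terms. In that case

$$
\mathrm P(D_r=0\mid\mathcal F_r)=O(a^{-1/2})\le a^{-1/3}.
$$

Hence the probability that both size conditions and $D_r=0$ hold for all $R\le r\le2R$ is at most $a^{-R/3}$, which is negligible. A union bound and (4.1) conclude the proof. ∎

### 4.2. Dense graphs

Closed walks of length at most four distinguish the vertices of $G(K,1/2)$ w.h.p. [11]. We need a statement for pairs, at all densities and with negligible error. To obtain it, we work modulo 2 and extract one random bit from each of $\log^2K$ moments.

**Lemma 4.2.** *For $K^{-1}\log^{10}K\le p\le1/2$, the probability that $G(K,p)$ is not separated is negligible.*

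*Proof.* All vectors in this proof are over $\mathbb F_2$. Fix $e\ne f$, and put $v_0=b_e+b_f\neq0$ and $v_j=L^jv_0$. If the two profiles agree then, by symmetry of $L$,

$$
v_j^\top Lv_j=0\qquad\text{for all }j.\tag{4.2}
$$

We show that (4.2) has negligible probability.

*Step 1: spreading the support.* Let $U_j$ be the union of the supports of $v_0,\dots,v_j$, with $U_{-1}=\emptyset$, and put $S_j=U_j\setminus U_{j-1}$. Exposing the pairs that meet $U_{j-1}$ determines $v_0,\dots,v_j$. For $y\notin U_j$, the entry $v_{j+1}(y)$ is then a known bit plus $\sum_{x\in S_j}A_{xy}$. These entries are conditionally independent, and each takes each value with probability at least

$$
\tfrac12\big(1-(1-2p)^{|S_j|}\big)\ge0.4\min(1,p|S_j|).
$$

Let $J$ be the first $j$ with $|S_j|\ge K/100$. By Chernoff's inequality and induction, outside a negligible event, the following hold for all $j<J$:

- $|U_j|\le2|S_j|\le K/50$;
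- $v_{j+1}$ takes each value at least $\frac K3\min(1,p|S_j|)$ times outside $U_j$;
- consequently, $|S_{j+1}|\ge2|S_j|$.

Outside another negligible event, all degrees are at most $2Kp$, so that $K/100\le|S_J|\le4Kp|S_{J-1}|$. Thus, with $\eta=1/1200$, the vector $v_J$ takes each value at least $\eta K$ times on $V=U_{J-1}^c$, and $|V|\ge0.98K$.

We condition on the pairs meeting $U_{J-1}$ and assume these last two properties. The graph on $V$ is still binomial. Write $L=L_0+L'$, where $L'$ is the Laplacian of that graph and $L_0$ is known. Let $u_j$ be the restriction of $v_{J+j}$ to $V$, and put $r=\lceil\log^2K\rceil$.

*Step 2: linearisation.* Generate the graph on $V$ by drawing a binomial graph $\Gamma$ of density $2p$ and keeping each of its edges with probability $1/2$. Consider all functions on pairs of the form

$$
\Phi(g)=\sum_{i=0}^{r}(b_g^\top y_i)(b_g^\top w_i),\qquad y_i,w_i\in\mathbb F_2^V .
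$$

There are at most $2^{2K(r+1)}$ of them. One that is nonzero on more than $K^2/\log^7K$ pairs vanishes on $\Gamma$ with probability at most $\exp(-2K\log^3K)$. At negligible cost, we may therefore fix $\Gamma$ such that every $\Phi$ vanishing on $\Gamma$ is nonzero on at most $K^2/\log^7K$ pairs.

Let $\mathcal G_j$ record $L'u_0,\dots,L'u_{j-1}$. It determines $v_J,\dots,v_{J+j}$. Given $\mathcal G_j$, the indicator vector of the retained edges is uniform on an affine subspace of $\mathbb F_2^\Gamma$. Each linear form $w^\top L'u_j$ is thus either constant or a fair bit. Let $\mathcal C_j$ be the space of those $w$ for which it is constant. Then $L'u_j$ is uniform on a coset of $\mathcal C_j^\perp$.

Call $j$ *regular* if every vector $c\mathbf 1+\sum_{i\le j}c_iu_i$ with $(c_0,\dots,c_j)\ne0$ has at least $\eta K$ nonzero entries. The index $0$ is regular.

*Step 3: if $j\le r$ is regular, then $u_j\notin\mathcal C_j$ and $|\mathcal C_j|=2^{o(K)}$.* Let $w_j\in\mathcal C_j$. A constant linear form is a combination of the constraints. Hence there are $w_0,\dots,w_{j-1}$ such that the quadratic form

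$$
\mathcal Q(z)=\sum_{i\le j}(z^\top u_i)(z^\top w_i)
$$

satisfies $\mathcal Q(b_g)=0$ for all $g\in\Gamma$. Call a pair $g$ *bad* if $\mathcal Q(b_g)\ne0$. By Step 2, at most $2K/\log^3K$ vertices lie in more than $K/\log^4K$ bad pairs.

Among the other vertices, choose greedily a set $Y=\{x_0,\dots,x_{j+1}\}$ that contains no bad pair and whose images under $x\mapsto(u_0(x),\dots,u_j(x))$ are affinely independent. This is possible because bad pairs exclude $O(K/\log^2K)$ vertices in total, while by regularity at least $\eta K$ vertices are mapped outside any affine hyperplane.

If a set contains no bad pair, then $\mathcal Q$ vanishes on all vectors of even weight supported on it. Indeed, it vanishes on a basis $(\mathbf e_x+\mathbf e_{x_0})_x$ of these vectors and on sums of two basis vectors. By affine independence, some $z$ of even weight supported on $Y$ satisfies $z^\top u_j=1$ and $z^\top u_i=0$ for $i<j$. Then $0=\mathcal Q(z)=z^\top w_j$, so $w_j\ne u_j$.

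Moreover, for all but $O(K/\log^2K)$ vertices $x$, the set $Y\cup\{x\}$ contains no bad pair. Polarising $\mathcal Q$ at $z$ and $\mathbf e_x+\mathbf e_{x_0}$ then gives

$$
w_j(x)+w_j(x_0)=\sum_{i\le j}(z^\top w_i)\big(u_i(x)+u_i(x_0)\big).
$$

So $w_j$ differs in $O(K/\log^2K)$ entries from an element of $\operatorname{span}(\mathbf 1,u_0,\dots,u_j)$, which leaves $2^{o(K)}$ possibilities.

*Step 4: conclusion.* At a regular index, $v_{J+j}^\top Lv_{J+j}$ equals a known bit plus $u_j^\top L'u_j$. It is therefore a fair bit given $\mathcal G_j$, and it is $\mathcal G_{j+1}$-measurable. Also, $u_{j+1}$ is uniform on a set of size at least $2^{0.9K}$, whereas at most $2^{r+2}2^{0.1K}$ vectors make $j+1$ irregular. Up to the negligible events already discarded, (4.2) thus has probability at most $2^{-r}+r2^{-K/2}$. ∎

### 4.3. Consequences for the process

**Proposition 4.3.** *Fix $\varepsilon\in(0,1/8)$. W.h.p., the following hold.*

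1. *For $K/2\le t\le N/2$, if $e\ne f$ have the same profile in $G_t$, then $e\triangle f$ avoids the core.*
2. *$G_t$ is separated for $t_0\le t\le N-t_0$.*
3. *The edges of $G_t$ have distinct profiles for $(\frac14+\varepsilon)K\log K\le t\le N-t_0$.*

*Proof.* (1) Lemma 4.2 covers $t\ge t_1$. Let $t\le t_1$, assume (4.1), and suppose that $v\in e\triangle f$ lies in the core. Delete $v$ from its ball of radius $4R$. All resulting components, except at most one, are trees attached to $v$ by a single edge, and the exception contains at most two neighbours of $v$. At most three components meet $e\cup f$.

As $v$ has at least six neighbours in the core, one of them lies in a tree that is attached by a single edge and avoids $e\cup f$. For $R\le r\le2R$, this tree has at least $5^{r-1}\ge a$ vertices at distance $r$ from $v$. Paths of length at most $r$ from these vertices stay in the ball, so they all belong to $T_r(e,f,v)$. By Lemma 4.1, the profiles differ.

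(2) The expected number of vertices of degree at most 5 in $G_{t_0}$ is $K^{-1+o(1)}$. So w.h.p. every vertex lies in the core from time $t_0$ on. Apply (1) to the ranking and to its reverse.

(3) By (2), we may assume $t\le t_0$. The expected number of paths of length one or two in $G_{t_0}$ is $O(K\log^2K)$. Given such a path, both its ends have degree at most 6 at time $\lceil(\frac14+\varepsilon)K\log K\rceil$ with probability $K^{-1-4\varepsilon+o(1)}$. Hence w.h.p., throughout the range considered, no two vertices of degree at most 6 are within distance two.

Every vertex then has at most one neighbour of degree at most 6, so all vertices of degree at least 7 lie in the core. For distinct edges $e,f$, the set $e\triangle f$ contains two vertices within distance two. One of them is in the core, and (1) applies. ∎

## 5. Rigidity at the median scale

Separation tells us how to continue once a mate agrees with $X_K$ at one scale. We now find such a scale in the window

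$$
\mathcal I=\{t:|t-N/2|\le K^{1.4}\}.
$$

### 5.1. Typical graphs

In this section, eigenspaces $E_\lambda$ are taken inside $\mathbf 1^\perp$. For a field $\mathbb F$ and a vertex set $T$, let $\mathcal N_{\mathbb F}(T)$ be the space of vectors $w\in\mathbb F^K$ supported on $T$ for which $Lw$ is constant outside $T$.

**Definition 5.1.** A graph is *typical* if the following hold.

- **(T1)** For each nonzero $c$ of the form $b_e\pm b_f\pm b_g$, the vectors $L^kc$, $k\ge0$, span a real space of dimension at least $0.99K$.
- **(T2)** No eigenvector in $\mathbf 1^\perp$ is constant on $0.97K$ or more vertices.
- **(T3)** $\mathcal N_{\mathbb F_q}(T)=0$ for all primes $q$ and all $T$ with $|T|\le K^{0.9}$.
- **(T4)** $\dim E_\lambda\le\log^2K$ for all $\lambda$.

For fixed $p$, stronger forms of (T2) and (T4) are proved in [9]. We give direct arguments, which are uniform over the window. Sequential exposure of iterates modulo 2 is also used, for adjacency matrices, in [19].

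**Lemma 5.2.** *W.h.p., $G_t$ is typical for all $t\in\mathcal I$.*

*Proof.* **(T1).** For $t\in\mathcal I$, the graph $G(K,1/2)$ has $t$ edges with probability $\exp(-O(K^{0.8}))$. It thus suffices to obtain an exponentially small bound in $G(K,1/2)$ for each $c$.

Divide $c$ by the greatest common divisor of its entries and reduce modulo 2. This gives a vector $v_0\notin\{0,\mathbf 1\}$ of even weight. Over $\mathbb F_2$, the matrix $L$ is uniform among symmetric matrices annihilating $\mathbf 1$. Put $v_j=L^jv_0$ and $V_j=\operatorname{span}(\mathbf 1,v_0,\dots,v_{j-1})$, and let $J$ be the first $j$ with $v_j\in V_j$. The dimension in (T1) is at least $J$.

Given $v_0,\dots,v_j$, the matrix $L$ is uniform on a coset of the symmetric matrices annihilating $V_j$. On $\{J>j\}$, it follows that $v_{j+1}$ is uniform on a coset of $V_j^\perp$. Put $m_k=v_0^\top L^kv_0$. Every $v_j$ has even weight, so $m_{2j}=0$. On $\{J>j\}$, the bit $m_{2j+1}=v_j^\top v_{j+1}$ is conditionally fair.

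The kernel of the matrix $(m_{i+l})_{0\le i,l<j}$ is the direct sum of its parts supported on even and on odd indices. Let $Y_0,Y_1$ be their cardinalities. For a fixed nonzero vector with last nonzero index $k$, membership of the kernel prescribes each of $m_k,\dots,m_{k+j-1}$ in terms of its predecessors. Jointly with $J>j$, this has probability at most $2^{-\lfloor j/2\rfloor}$. Each part has at most $2^{\lceil j/2\rceil}$ candidate vectors, so $\mathbb E[Y_i;J>j]\le3$.

Now $|V_{j+1}\cap V_j^\perp|\le2|V_j\cap V_j^\perp|\le4Y_0Y_1$ and $|V_j^\perp|=2^{K-j-1}$. Using $\min(1,x)\le\sqrt x$ and the Cauchy–Schwarz inequality,

$$
\mathrm P(J=j+1)\le\mathbb E\big[\min(1,2^{j+3-K}Y_0Y_1);J>j\big]\le3\cdot2^{(j+3-K)/2}.
$$

The sum over $j\le0.99K$ is exponentially small.

**(T2) and (T3).** For the remaining properties, we work in $G(K,p)$ with $0.49\le p\le0.51$. The dimension of $\mathcal N_{\mathbb F}(T)$ is the nullity of the matrix $[\,\mathbf 1\ \ A_{T^c,T}\,]$. A vector in a $k$-dimensional subspace is determined by $k$ suitable coordinates, as in Odlyzko's argument [15]. Each random column therefore lies in the span of its predecessors with conditional probability at most $0.51^{K-2|T|}$, and

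$$
\mathrm P\big(\dim\mathcal N_{\mathbb F}(T)\ge j\big)\le K^j\,0.51^{\,j(K-2|T|)}.\tag{5.1}
$$

Subtracting a multiple of $\mathbf 1$ embeds the vectors of $E_\lambda$ that are constant outside $T$ linearly into $\mathcal N_{\mathbb R}(T)$. There are at most $2^{0.2K}$ sets with $|T|\le0.03K$, so (5.1) with $j=1$ gives (T2).

For (T3), take a union bound over the sets $T$ and the primes $q\le(\lfloor K^{0.9}\rfloor+1)!$. There are $e^{o(K)}$ choices. Full column rank modulo 2 provides a nonzero maximal minor of absolute value at most $(|T|+1)!$, which settles all larger primes.

**(T4).** By (5.1) with $j=10$, outside an event of probability $\beta\le2^KK^{10}0.51^{2K}$, we have $\dim\mathcal N_{\mathbb R}(T)\le9$ whenever $|T|\le0.4K$. Assume this, and let $\dim E_\lambda\ge50$.

Put two vertices in the same class if every vector of $E_\lambda$ takes equal values on them. The vectors of $E_\lambda$ that are constant on the union of the 40 largest classes form a space of dimension at least 11. This union therefore has fewer than $0.6K$ vertices, and every other class has at most $K/40$. The proportion of pairs with $b_e\perp E_\lambda$ is thus at most $0.36+1/40<0.4$.

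Suppose that $b_e\not\perp E_\lambda$, and let $L'=L\pm b_eb_e^\top$ be obtained by switching the state of $e$. The $\lambda$-eigenspace of $L'$ is $E_\lambda\cap b_e^\perp$. Indeed, if $L'w=\lambda w$ and $v\in E_\lambda$, then $(v^\top b_e)(b_e^\top w)=0$, which forces $b_e^\top w=0$.

Switching thus injects the triples $(G,\lambda,e)$ with $\dim E_\lambda=m$ and $b_e\not\perp E_\lambda$ into those with $\dim E_\lambda=m-1$ and $b_e\perp E_\lambda$. It changes the probability of a graph by a factor of at most $51/49$. If $a_m$ is the expected number of eigenspaces of dimension $m$, we obtain, for $m>50$,

$$
0.6\,(a_m-K\beta)\le\tfrac{51}{49}\,(0.4\,a_{m-1}+K\beta).
$$

Hence $a_m\le0.7a_{m-1}+3K\beta$. Since $a_{50}\le K$, the sum $\sum_{\log^2K<m\le K}a_m$ is negligible. ∎

### 5.2. Reconstruction from profiles

Given $G\sim H$, call a pair $f$ *matched* if $s_H(f)=s_G(e)$ for some pair $e$. The next proof passes from pairs to points, as is done for distances in [6]. It ends with an integrality argument of the kind introduced by Wang and Xu [18].

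**Lemma 5.3.** *Let $K$ be large, $G$ typical and $H\sim G$. If at most $K^{5/3}$ pairs are unmatched, then $H\cong G$.*

*Proof.* For each matched $f$, choose $\theta(f)$ with $s_G(\theta(f))=s_H(f)$. By a *clique* we mean a vertex set all of whose pairs are matched.

*Step 1: $\theta$ sends triangles to triangles.* The dimension in (T1) counts the eigenspaces that are not orthogonal to $c$. So each such $c$ is orthogonal to at most $0.01K$ eigenspaces, and at least $0.98K$ eigenvalues are simple.

Let $f_1,f_2,f_3$ be the sides of a clique of size three. A signed sum of the $b_{f_i}$ vanishes. By Lemma 2.1, each eigenvector of $G$ with a simple eigenvalue is then orthogonal to one of the four vectors

$$
b_{\theta(f_1)}\pm b_{\theta(f_2)}\pm b_{\theta(f_3)}.
$$

As $4\cdot0.01<0.98$, one of the four vanishes, and the pairs $\theta(f_i)$ form a triangle.

*Step 2: partial isometries.* Let $S$ be a clique with $|S|\ge5$. For $x\in S$, the images of the pairs of $S$ containing $x$ are distinct and intersect pairwise. As there are at least four of them, they have a unique common vertex $\psi(x)$. The map $\psi$ is injective, because the sides of a triangle have no common vertex. Hence $\theta(\{x,y\})=\{\psi(x),\psi(y)\}$. Enlarging $S$ does not change $\psi$ on $S$.

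Put

$$
U_S=\operatorname{span}\{L_G^k(\mathbf e_{\psi(x)}-\mathbf e_{\psi(y)}):x,y\in S,\ k\ge0\}.
$$

By equality of profiles and polarisation, the assignment

$$
Q_S:\ L_G^k(\mathbf e_{\psi(x)}-\mathbf e_{\psi(y)})\longmapsto L_H^k(\mathbf e_x-\mathbf e_y)
$$

preserves inner products. It therefore defines a linear isometry $U_S\to\mathbf 1^\perp$ with $Q_SL_G=L_HQ_S$. By (T1), the deficiency $\delta(S)=K-1-\dim U_S$ is at most $0.01K$.

*Step 3: a clique of deficiency zero.* Let $W$ be the set of vertices lying in at most $K^{5/6}$ unmatched pairs, so that $|W^c|\le2K^{5/6}$. For a clique $S\subset W$ with $5\le|S|\le\log^4K$, put

$$
W_S=\{x\in W:S\cup\{x\}\text{ is a clique}\}.
$$

Then $|W_S^c|\le K^{0.9}$. Extend $\psi$ to $W_S$ by using the cliques $S\cup\{x\}$. Since $Q_{S\cup\{x\}}$ extends $Q_S$, the equality $\psi(x)=\psi(y)$ implies $\mathbf e_x-\mathbf e_y\perp Q_SU_S$. Such differences span a space of dimension $|W_S|-|\psi(W_S)|$, whence

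$$
|\psi(W_S)|\ge|W_S|-\delta(S)\ge0.98K.\tag{5.2}
$$

The orthogonal complement of $U_S$ in $\mathbf 1^\perp$ is the direct sum, over $\lambda$, of the spaces of vectors in $E_\lambda$ that are constant on $\psi(S)$. By (T4), at least $\delta(S)/\log^2K$ summands are nonzero. Choose a nonzero vector in each. By (T2) and (5.2), it differs from its value on $\psi(S)$ at $0.01K$ or more vertices of $\psi(W_S)$. Averaging over these vertices gives $x\in W_S$ with

$$
\delta(S\cup\{x\})\le\big(1-0.01/\log^2K\big)\,\delta(S).
$$

Starting from a greedily chosen clique of size five in $W$, we reach $\delta(S)=0$ in $O(\log^3K)$ steps.

*Step 4: integrality.* Now $Q=Q_S$ is an orthogonal map of $\mathbf 1^\perp$, and $Q_{S\cup\{x\}}=Q$ for all $x\in W_S$. Put $T=\psi(W_S)^c$. By (5.2), $|T|\le K^{0.9}$. For every pair $e\subset T^c$, the map $Q$ sends $b_e$ and $L_Gb_e$ into the lattice $\mathbb A=\mathbb Z^K\cap\mathbf 1^\perp$.

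These vectors generate $\mathbb A$. Otherwise, a nonzero homomorphism $\mathbb A\to\mathbb F_q$ would annihilate them, for some prime $q$. It would be represented by a non-constant $w\in\mathbb F_q^K$ such that $w$ and $L_Gw$ are constant outside $T$. After subtracting a multiple of $\mathbf 1$, this contradicts (T3).

Thus $Q\mathbb A\subset\mathbb A$, and $Q$ permutes the vectors $\pm b_e$, which are the vectors of squared norm two in $\mathbb A$. Every automorphism of this root system is, up to sign, a permutation of the coordinates [10, Chapter 4]. Since $QL_G=L_HQ$, we conclude that $H\cong G$. ∎

### 5.3. Using the neighbouring scales

Each step of the process reveals only one profile. However, that profile belongs to a random pair, so a candidate with many unmatched pairs is unlikely to remain isospectral for long.

**Proposition 5.4.** *W.h.p., every mate of $X_K$ satisfies $H_t\cong G_t$ for some $t\in\mathcal I$.*

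*Proof.* Let $u(G,H)$ be the number of unmatched non-edges of $H$. Suppose that $G_t$ is separated and $H\sim G_t$. Each non-edge of $H$ then has the profile of at most one pair of $G_t$. By Lemma 2.1,

$$
\mathbb E\big[\#\{f\notin H:H+f\sim G_{t+1}\}\,\big|\,e_1,\dots,e_t\big]\le1-\frac{u(G_t,H)}{N-t}\le e^{-u(G_t,H)/N}.
$$

Consequently, for $t_0\le t\le N-t_0$, the variables

$$
Z_t=\mathbb 1_{\{G_s\text{ separated for }t_0\le s<t\}}\sum_{H_{t_0}\subset\dots\subset H_t}\exp\Big(\frac1N\sum_{s=t_0}^{t-1}u(G_s,H_s)\Big)
$$

form a supermartingale, where the outer sum runs over all chains with $H_s\sim G_s$ for $t_0\le s\le t$. As $Z_{t_0}\le N^{t_0}$, Markov's inequality gives $Z_{N-t_0}\le N^{t_0+1}$ w.h.p. By Proposition 4.3(2), w.h.p. every mate satisfies

$$
\sum_{t\in\mathcal I}u(G_t,H_t)\le N(t_0+1)\log N .
$$

The reversed ranking gives the same bound for unmatched edges. So every mate has, at some $t\in\mathcal I$, only $O(K^{1.6}\log^2K)$ unmatched pairs. Lemmas 5.2 and 5.3 apply. ∎

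## 6. Proofs of the main results

Put $h=\lfloor N/2\rfloor$. An automorphism of a separated graph fixes every pair. Hence, w.h.p., $G_h$ has no nontrivial automorphism.

### 6.1. Location and size of the ambiguity

*Proof of Theorem 3.4.* By Proposition 5.4, each mate can be labelled so that $H_t=G_t$ for some $t\in\mathcal I$. If $H_s=G_s$ and the edges of $G_s$ have distinct profiles, then Lemma 2.1 gives $H_{s-1}=G_{s-1}$. By Proposition 4.3(3), equality propagates down to $(\frac14+\varepsilon)K\log K$. The same argument for the reversed ranking propagates it upwards.

For the converse, let $t=\lfloor(\frac14-\frac\varepsilon2)K\log K\rfloor$. The number of isolated edges of $G_t$ has mean $K^{2\varepsilon+o(1)}$ and tends to infinity in probability [5, Chapter 5]. Given $G_t$, its edges are ranked uniformly at random. So w.h.p. there are isolated edges $e_i,e_j$ with

$$
i\le\varepsilon K\log K,\qquad j-1\ge(\tfrac14-\varepsilon)K\log K .
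$$

Exchange their ranks. For $s\le t$, a permutation of their four endpoints shows that $H_s\cong G_s$. For $s\ge t$, we have $H_s=G_s$. This gives a mate with $H_{j-1}\ne G_{j-1}$, and any relabelling would destroy the equality $H_h=G_h$. ∎

*Proof of Corollary 3.5.* For fixed $c>0$ and $t=\lfloor cK\log K\rfloor$, both $\rho_t-1$ and $2-\rho_{N-t}$ equal $(2c+o_{\mathrm P}(1))\log K/K$. Labelled as in Theorem 3.4, a mate only permutes the shortest distances among themselves and the longest among themselves. This gives the upper bound $(\frac12+2\varepsilon+o_{\mathrm P}(1))\log K/K$.

For the mate constructed above, the identity map has distortion

$$
\rho_j-\rho_i\ge(\tfrac12-4\varepsilon-o_{\mathrm P}(1))\log K/K .
$$

A coupling of distortion less than one is supported on the graph of a bijection. Since $\rho_j-\rho_i=o_{\mathrm P}(1)$, a better bijection would be a nontrivial permutation changing every distance of $X_K$ by at most $0.01$. If it moves $k$ points, (3.1) provides at least $k(K-2)/6$ disjoint couples consisting of a pair and its image. The probability that such a permutation exists is therefore at most $\sum_{k\ge2}K^k\,0.02^{k(K-2)/6}=o(1)$. Let $\varepsilon\to0$. ∎

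### 6.2. Counting the mates

We use two classical facts on branching processes. Fix $c>0$ and let $t=\lceil cK/2\rceil$. First, $e_t$ is a uniformly chosen edge of $G_t$, and breadth-first exploration couples its neighbourhood of radius $4R+1$ with two independent Poisson($c$) Galton–Watson trees joined at their roots. The coupling succeeds w.h.p., since only $K^{o(1)}$ vertices are explored. Second, for $c>1$, the size of generation $r$ divided by $c^r$ converges almost surely to a limit that is positive on survival [2, Chapter I].

Let $\alpha(c)$ be the extinction probability, and put

$$
\kappa_D=\frac12\int_0^D\alpha(c)^2\,\mathrm dc .
$$

For $0<x<1$, the relation $\alpha=e^{c(\alpha-1)}$ shows that $\alpha(c)>x$ exactly when $c<-\log x/(1-x)$. Hence

$$
\kappa_\infty=\int_0^1\frac{-x\log x}{1-x}\,\mathrm dx=\sum_{k\ge2}\frac1{k^2}=\frac{\pi^2}6-1.\tag{6.1}
$$

*Proof of Theorem 3.3.* Let $F$ be the set of orderings of the edges of $G_h$ with $H_t\sim G_t$ for all $t\le h$. Define $F'$ in the same way for the first $N-h$ terms of the reversed ranking. By Theorem 3.4 and the asymmetry of $G_h$, w.h.p. each class of mates has exactly one representative with $H_h=G_h$. Thus $M(X_K)=|F|\,|F'|$. We prove that

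$$
\frac{\log|F|}{K\log K}\longrightarrow\kappa_\infty\quad\text{in probability}.\tag{6.2}
$$

The same proof applies to $F'$, and the theorem then follows from (6.1).

*Step 1: reduction to single edges.* Put

$$
o_t=\#\{f\in G_t:G_t-f\cong G_{t-1}\},\qquad\nu_t=\#\{f\in G_t:G_t-f\sim G_{t-1}\},
$$

so that $1\le o_t\le\nu_t\le t$. From any graph isomorphic to $G_t$, exactly $o_t$ deletions lead to a graph isomorphic to $G_{t-1}$. Hence $|F|\ge\prod_{t\le h}o_t$.

For an upper bound, we use the idea behind Knuth's estimator of the size of a search tree [12]. Starting from $G_h$, repeatedly delete an edge chosen uniformly among those giving the prescribed next spectrum, and stop if there is none. An ordering $\tau\in F$ is produced with probability $\prod_t\nu_t(\tau)^{-1}$, where the counts are computed along $\tau$. These probabilities sum to at most one.

Conditionally on the set $F$, the true ordering is uniform on $F$. Therefore $\mathbb E[\,|F|/\prod_t\nu_t]\le1$, and w.h.p.

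$$
\sum_{t\le h}\log o_t\le\log|F|\le\log K+\sum_{t\le h}\log\nu_t.\tag{6.3}
$$

*Step 2: lower bound.* Fix $D>1$, $\ell\ge2$ and $\delta\in(0,1)$. Call $t\le DK/2$ *small* if the component of $e_t$ in $G_t$ has at most $\ell$ vertices, and let $Y$ count the small times. Then

$$
\frac{\mathbb EY}K\longrightarrow\frac12\int_0^D\alpha_\ell(c)\,\mathrm dc,
$$

where $\alpha_\ell(c)$ is the probability that the two trees have at most $\ell$ vertices in total. As $\ell\to\infty$, it increases to $\alpha(c)^2$.

Removing one edge from the sequence affects the status of another only if the latter arrives in a component with at most $\ell$ vertices that contains an endpoint of the removed edge. The components of an endpoint are nested in time, so $O(\ell^2)$ edges are affected. The same holds for insertions. When $e_1,e_2,\dots$ are revealed successively, the continuations after two possible values of $e_t$ can be coupled by transposing these values. The Doob martingale of $Y$ thus has increments $O(\ell^2)$, and $Y-\mathbb EY=o_{\mathrm P}(K)$.

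For small $t$, the count $o_t$ is at least the number of components isomorphic to that of $e_t$. In any graph, only $O_\ell(K^{1-\delta})$ edges lie in components that have at most $\ell$ vertices and fewer than $K^{1-\delta}$ copies. As $e_t$ is uniform in $G_t$, the expected number of small times with $o_t<K^{1-\delta}$ is $O_\ell(K^{1-\delta}\log K)$. Letting $\ell\to\infty$ and $\delta\to0$ gives

$$
\sum_{t\le DK/2}\log o_t\ge(\kappa_D-o_{\mathrm P}(1))K\log K.\tag{6.4}
$$

*Step 3: upper bound at bounded mean degree.* Let $t=\lceil cK/2\rceil$ with $c>1$. Since $c^R/a\to\infty$, the following holds with probability at least $1-\alpha(c)^2-o(1)$. The neighbourhood of radius $4R+1$ of $e_t$ is a tree, and some endpoint $v$ of $e_t$ has at least $a$ descendants in each generation $r\in[R,2R]$.

If an edge $f$ is at distance more than $4R$ from $v$, these descendants lie in $T_r(e_t,f,v)$. On the events of Lemma 4.1 and (4.1), such an $f$ does not contribute to $\nu_t$, and so $\nu_t=K^{o(1)}$. In all other cases, including $c\le1$, we use $\nu_t\le t$. Thus, for every $c>0$,

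$$
\limsup_{K\to\infty}\frac{\mathbb E\log\nu_{\lceil cK/2\rceil}}{\log K}\le\alpha(c)^2 .
$$

These ratios are bounded by 2. Integrating over $c$, the variable $(K\log K)^{-1}\sum_{t\le DK/2}\log\nu_t$ has mean at most $\kappa_D+o(1)$. It is nonnegative, and at least $\kappa_D-o_{\mathrm P}(1)$ by (6.4). It therefore converges to $\kappa_D$ in probability.

*Step 4: the remaining times.* Fix $\gamma\in(0,1/4)$. For all large $D$, the core $C$ of $G_{\lfloor DK/2\rfloor}$ w.h.p. misses at most $\gamma K$ vertices; see also [8]. Indeed, delete vertices of degree at most five one at a time. If the claim failed, the first $\lceil\gamma K\rceil$ deleted vertices would meet at most $5\lceil\gamma K\rceil$ edges. For large $D$, Chernoff's inequality and a union bound over at most $2^K$ sets exclude this.

Condition on the process up to that time. A vertex outside $C$ belongs to the core as soon as it has six neighbours in $C$. Until then, each new edge at this vertex ends in $C$ with conditional probability at least $1/2$. So the expected number of times $t>DK/2$ at which $e_t$ has an endpoint outside the core of $G_t$ is at most $12\gamma K$.

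By Proposition 4.3(1), w.h.p. $\nu_t=1$ at all other times in $(DK/2,h]$. Markov's inequality now gives, with probability at least $1-\sqrt\gamma-o(1)$,

$$
\sum_{DK/2<t\le h}\log\nu_t\le24\sqrt\gamma\,K\log K .
$$

Combining this with (6.3), (6.4) and Step 3, and letting $D\to\infty$ and then $\gamma\to0$, proves (6.2). ∎
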